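# A PIGEONHOLE PROOF OF THE MANGASARIAN–SHIAU NORM MAXIMIZATION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $p \geq 1$ be an integer, fixed or written in unary. Mangasarian and Shiau showed that maximizing the $p$-norm over a bounded set given by rational linear inequalities is polynomially equivalent to its decision version, and that the decision version is NP-complete. A short proof is given that uses no vertices, determinants or Gaussian elimination. The pigeonhole principle rounds any maximizer to a rational point with few digits, and the triangle inequality shows that the rounded point is again an exact maximizer. The only theorem quoted in this proof is the NP-completeness of 3-satisfiability.

AMS Subject Classifications: 68Q17, 90C26, 90C60.

Key Words: Norm maximization, NP-complete, pigeonhole principle, simultaneous approximation.

## 1. Introduction

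The largest norm attained on a polyhedral set is a basic measure of its size, and the cost of computing it has been studied in several settings [15, 3, 11, 5]. We consider

$$X := \{x \mid x \in R^n,\ Ax \geq b\}, \tag{1.1}$$

where $A$ is an $m \times n$ matrix and $b$ is an $m$-vector. Denominators can be cleared in polynomial time, so we take the rational data $A, b$ to be integral. As in [15], boundedness of $X$ is a standing hypothesis on the data. The optimization problem is to find a point attaining

$$\max_{x \in X} \|x\|_p, \tag{1.2}$$

or to report that $X$ is empty. Here $\|x\|_p^p = \sum_j |x_j|^p$ and $\|x\|_\infty = \max_j |x_j|$. For finite $p$ the decision problem is:

(1.3) Given $A$, $b$ and integers $r$ and $s > 0$, is there an $x \in X$ with $\|x\|_p^p \geq r/s$?

The main theorem of Mangasarian and Shiau [15, Theorem 4.1, Proposition 4.2, Theorem 4.4] consists of the three assertions in Table 1. We prove all three. In the second and third, $p$ is fixed or written in unary. The argument of [15] needs the same convention, since it evaluates $p$th powers and takes a number of bisection steps proportional to $p$.

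| Assertion | Tools in [15] | Tools here |
| --- | --- | --- |
| 1. (1.2) and (1.3) are NP-hard for real $p \in [1,\infty)$ | NP-completeness of partition | NP-completeness of 3-satisfiability |
| 2. (1.3) is in NP for integer $p \geq 1$ | Convex maxima occur at vertices; vertices are basic solutions; Gaussian elimination takes polynomial time | Pigeonhole principle; triangle inequality |
| 3. (1.2) and (1.3) are polynomially equivalent for integer $p \geq 1$ | Cramer's rule; determinant bounds; spacing of fractions; bisection for the value; separate recovery of a vertex | Spacing of fractions; one search for value and point together |

Table 1. The theorem and the ingredients of its two proofs.

Later work strengthened the hardness assertion. Bodlaender, Gritzmann, Klee and van Leeuwen [3] proved it for parallelotopes, and [11, 5] treat the dimension as a parameter. The proofs of the second assertion known to us pass through the vertices of $X$. They combine the extreme point principle [16, Section 32] with determinant estimates, either directly [17, Chapter 10] or within the analysis of Gaussian elimination [6]. Vertex certificates are also used in recent work on related problems [13].

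The main simplification is that Theorem 3.1, proved from first principles, replaces all of this polyhedral theory and linear algebra. Its rounding step is Dirichlet's classical argument for simultaneous approximation. That such rounding respects inequalities with small integer coefficients is an idea familiar from Frank and Tardos [7] and Lovász [14]. We add the observation that the mirror image of the rounded vector respects them too, which forces the rounding to preserve optimality. We have not seen this used for the present problem, although so elementary a step may be known elsewhere.

The remaining devices are standard. The hardness proof combines the cube argument of [15] with the usual encoding of clauses by linear constraints (compare [9]). It is as short as the proof in [15] and bypasses the reduction from satisfiability to partition. The spacing of fractions is also used in [15]. The final search is the prefix search of complexity theory [12, 2, 1]. It is deterministic, whereas the 1984 version of [15] ends by running a nondeterministic algorithm, which takes a further self-reduction to remove. In exchange, our queries pass through Cook's theorem and so concern polyhedra other than $X$.

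Section 2 records the two polynomial time results of [15] for completeness and is not used afterwards. Section 3 shows that (1.2) has a solution with few digits. Section 4 deduces the three assertions.

## 2. The polynomially solvable cases

The following results of [15] reduce to linear programming, which takes polynomial time [10]. We write $e$ for a vector of ones.

**2.1 Proposition.** Let $X$ be nonempty and bounded.

(i) $\max_{x \in X}\|x\|_\infty$ is the largest of the values of the $2n$ linear programs $\max_{x\in X} \pm x_j$.

(ii) Let $B := (A^TA)^{-1}A^T$, $c := Bb$ and $\gamma := \max_{x \in X} e(Ax-b)$. For $p \in [1,\infty]$ and $x \in X$,

$$\|x\|_p \leq \max_{1 \leq j \leq m}\{\|c\|_p,\ \|c + \gamma B_{\cdot j}\|_p\}.$$

*Proof.* Part (i) interchanges two maxima. For (ii), $X$ contains no line, so the columns of $A$ are independent and $B$ exists. The vector $y := Ax-b$ satisfies $y \geq 0$ and $ey \leq \gamma$. Hence $x = c + By$ is a convex combination of $c$ and the points $c + \gamma B_{\cdot j}$. □

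## 3. Bounding the size of a solution of $\max_{x \in X}\|x\|_p$

Define

$$Q := 2\max_{1\leq i\leq m}\Big\{1,\ |b_i| + \sum_{j=1}^n |A_{ij}|\Big\}, \qquad M := Q^{n+1}. \tag{3.1}$$

The number of digits of $M$ is polynomial in the size of $A$ and $b$. Call a pair $(z,d) \in Z^n \times Z$ *admissible* if

$$Az \geq db, \qquad \|z\|_\infty \leq M, \qquad 1 \leq d \leq M. \tag{3.2}$$

Every admissible pair gives a point $z/d$ of $X$.

**3.1 Theorem.** Let $X$ be nonempty and bounded, and let $\|\cdot\|$ be any norm on $R^n$. Then $\max_{x\in X}\|x\|$ is attained at $z/d$ for some admissible pair $(z,d)$.

*Proof.* Since $X$ is compact, it has a point $\bar x$ of largest norm $\nu$. Consider the cone

$$K := \{(y,t) \mid y \in R^n,\ t \in R,\ Ay - tb \geq 0,\ t \geq 0\}.$$

We have

$$\|y\| \leq \nu t \quad \text{for all } (y,t) \in K. \tag{3.3}$$

Indeed, if $t>0$ then $y/t \in X$. If $t = 0$ then the ray from $\bar x$ in the direction $y$ stays in $X$, so $y=0$.

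*Rounding.* Let $u$ be the positive multiple of $(\bar x,1)$ with $\|u\|_\infty = 1$. Cut $[0,1)^{n+1}$ into $M$ half-open cubes of side $1/Q$. Two of the $M+1$ vectors $0, u, 2u, \ldots, Mu$ have their fractional parts in the same cube. Subtracting them gives an integer $q$ with $1 \leq q \leq M$ and an integer vector $g = (z,d)$ such that

$$\|qu - g\|_\infty < 1/Q. \tag{3.4}$$

The integers $\|g\|_\infty$ and $q$ differ by less than 1, so they are equal. Thus $1 \leq \|g\|_\infty \leq M$.

*Reflecting.* Let $h$ be any of the $m+1$ linear forms defining $K$. By (3.1) and (3.4), the integer $h(g)$ differs from $h(qu) \geq 0$ by less than $1/2$. Rounding a nonnegative number to the nearest integer keeps it nonnegative and at most doubles it, so

$$0 \leq h(g) \leq 2h(qu).$$

Hence both $g$ and its mirror image $2qu - g$ lie in $K$. Write $2qu = (\lambda \bar x, \lambda)$ with $\lambda>0$. The triangle inequality and (3.3) give

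$$\lambda\nu \leq \|z\| + \|\lambda\bar x - z\| \leq \|z\| + \nu(\lambda - d),$$

that is, $\|z\| \geq \nu d$. Finally $d \geq 1$, because $d=0$ would give $g = 0$ by (3.3). So $(z,d)$ is admissible and $\|z/d\| \geq \nu$. □

The proof establishes existence only, so neither $\bar x$ nor $q$ has to be computed. The next example shows that neither $\bar x$ nor $z/d$ need be a vertex.

**3.2 Example.** Let $X = \{x \in R^2 \mid x \geq 0,\ x_1 + x_2 \leq 1\}$, so that $Q = 6$. The point $\bar x = (\sqrt2 - 1,\ 2-\sqrt2)$ maximizes the 1-norm. Here $5u \approx (2.07,\ 2.93,\ 5)$ rounds to $g = (2,3,5)$, which gives the maximizer $(2/5,\ 3/5)$.

## 4. The NP-completeness of norm maximization for integer $p \geq 1$

A decision problem is in NP if its yes-instances, and only these, have certificates of polynomial length that can be checked in polynomial time. A problem is NP-hard if every problem in NP reduces to it in polynomial time. It is NP-complete if it also belongs to NP. Two problems are polynomially equivalent if each can be solved in polynomial time with a subroutine for the other.

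We use Cook's theorem [4; 8, Theorems 2.1 and 3.1], which states that every problem in NP can be transformed in polynomial time into 3-satisfiability:

(4.1) Given clauses in $n$ Boolean variables, each a disjunction of three literals, is there a truth assignment satisfying all of them?

**4.1 Theorem.** Problems (1.2) and (1.3) are NP-hard for every real $p \in [1,\infty)$.

*Proof.* In an instance of (4.1), replace the $j$th variable by $x_j$ and its negation by $-x_j$. Define $X$ by $-e \leq x \leq e$ and by requiring the three terms of each clause to have sum at least $-1$. This set is bounded and contains $0$.

A point of the cube satisfies $\|x\|_p^p \geq n$ exactly when all its components are $\pm1$. Read $+1$ as true and $-1$ as false. Such a point violates the inequality of a clause exactly when all three literals are false. Hence the clauses are satisfiable if and only if (1.3) has answer yes for $r/s = n$. Equivalently, they are satisfiable if and only if the point returned for (1.2) has all components $\pm 1$. □

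**4.2 Proposition.** For integer $p \geq 1$, fixed or in unary, problem (1.3) on bounded sets $X$ is in NP, and hence is NP-complete.

*Proof.* By Theorem 3.1, the answer is yes if and only if some admissible pair satisfies $s\sum_j |z_j|^p \geq r d^p$. That pair is the certificate. It has polynomial length, and checking it takes only additions, multiplications and comparisons of integers of polynomial length. □

**4.3 Theorem.** For integer $p \geq 1$, fixed or in unary, problems (1.2) and (1.3) on bounded sets $X$ are polynomially equivalent.

*Proof.* Given a rational solution of (1.2), one evaluation of $\|x\|_p^p$ answers (1.3). For the converse, give each admissible pair the integer score

$$k := \big\lfloor M^{2p}\,\|z/d\|_p^p \big\rfloor. \tag{4.2}$$

The numbers $\|z/d\|_p^p$ are fractions with denominators at most $M^p$, so two unequal ones differ by at least $M^{-2p}$. A larger norm therefore has a strictly larger score. By Theorem 3.1, any pair of highest score solves (1.2).

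The integers $k,\ z_1+M, \ldots, z_n+M,\ d$ all lie between $0$ and $nM^{3p}$. Let $\ell$ be the number of binary digits of this bound. Write the $n+2$ integers in the order listed, with $\ell$ digits each, and call the resulting string the *word* of the pair. The score comes first, so it suffices to find the lexicographically largest word. Consider the question:

(4.3) Given $A$, $b$, $p$ and a binary string $w$, does the word of some admissible pair begin with $w$?

This question is in NP, with the pair as certificate. By Theorem 4.1 it can be answered in polynomial time with a subroutine for (1.3). The following algorithm asks it $(n+2)\ell+1$ times, a polynomial number.

**4.4 Algorithm**

(i) Let $w$ be the empty string. If (4.3) has answer no for $w$, report that $X$ is empty and stop.

(ii) Repeat $(n+2)\ell$ times: if (4.3) has answer yes for $w1$, then $w \leftarrow w1$, else $w \leftarrow w0$.

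(iii) Read $z$ and $d$ from $w$ and print $z/d$.

Step (i) is correct because, by Theorem 3.1, an admissible pair exists exactly when $X$ is nonempty. Throughout step (ii), $w$ is a prefix of the largest word. Hence step (iii) prints an exact solution of (1.2). □

A vertex solution is easily obtained if one is wanted. For $p>1$ every solution is a vertex, by strict convexity of $\|x\|_p^p$. For $p=1$, let $\sigma$ be the sign vector of the solution $x$ found. Any optimal vertex $v$ of the linear program $\max_{y\in X}\sigma y$ then satisfies $\|v\|_1 \geq \sigma v \geq \sigma x = \|x\|_1$.

## REFERENCES

1. G. Ausiello, P. Crescenzi, G. Gambosi, V. Kann, A. Marchetti-Spaccamela and M. Protasi: "Complexity and approximation", Springer, Berlin 1999.

2. J. L. Balcázar: "Self-reducibility structures and solutions of NP problems", Revista Matemática de la Universidad Complutense de Madrid 2, nos. 2–3, 1989.

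3. H. L. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen: "Computational complexity of norm-maximization", Combinatorica 10, 1990, 203–225.

4. S. A. Cook: "The complexity of theorem-proving procedures", Proceedings of the 3rd ACM Symposium on Theory of Computing, 1971, 151–158.

5. A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More and M. Stargalla: "Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes", arXiv:2608.24865, 2026.

6. J. Edmonds: "Systems of distinct representatives and linear algebra", Journal of Research of the National Bureau of Standards 71B, 1967, 241–245.

7. A. Frank and É. Tardos: "An application of simultaneous diophantine approximation in combinatorial optimization", Combinatorica 7, 1987, 49–65.

8. M. R. Garey and D. S. Johnson: "Computers and intractability: a guide to the theory of NP-completeness", Freeman, San Francisco 1979.

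9. R. M. Karp: "Reducibility among combinatorial problems", in R. E. Miller and J. W. Thatcher (editors) "Complexity of computer computations", Plenum, New York 1972, 85–103.

10. L. G. Khachian: "A polynomial algorithm in linear programming", Soviet Mathematics Doklady 20, 1979, 191–194.

11. C. Knauer, S. König and D. Werner: "Fixed parameter complexity and approximability of norm maximization", arXiv:1307.6414, 2013.

12. M. W. Krentel: "The complexity of optimization problems", Journal of Computer and System Sciences 36, 1988, 490–509.

13. L. Li, Y. Xia and Z. Xu: "Maximin dispersion over simple polyhedral domains: strong NP-completeness and exact algorithms", arXiv:2611.22578, 2026.

14. L. Lovász: "An algorithmic theory of numbers, graphs and convexity", SIAM, Philadelphia 1986.

15. O. L. Mangasarian and T.-H. Shiau: "A variable-complexity norm maximization problem", University of Wisconsin Computer Sciences Technical Report 568, December 1984; SIAM Journal on Algebraic and Discrete Methods 7, 1986, 455–461. Statement numbers refer to the report.

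16. R. T. Rockafellar: "Convex analysis", Princeton University Press, Princeton 1970.

17. A. Schrijver: "Theory of linear and integer programming", Wiley, Chichester 1986.
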